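\documentclass[11pt]{article}
\usepackage{a4}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\cl}{cl}

\title{A direct proof of the Bo\c t--Grad characterization of the range of the sum of two maximal monotone operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract.} Let $S$ and $T$ be maximal monotone operators on a reflexive Banach space $X$ and let $p\in X$. Bo\c t and Grad described the range of $S(p+\cdot)+T(\cdot)$ through the lower semicontinuity and the exactness, at a single point, of an infimal convolution built from representative functions. We prove their theorem from the definitions and one separation of a point from a closed convex set. No duality theorem, biconjugation or formula for the conjugate of a sum is used. The same argument identifies the subdifferential of the infimal convolution at that point. It also works in locally convex spaces, and for representative functions that are not lower semicontinuous.

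\section{Introduction}

Fitzpatrick's representation of maximal monotone operators by convex functions (cf. \cite{F}) turns questions about their ranges into questions of convex analysis. Simons and Z\u alinescu used it in \cite{SZ} to reprove Rockafellar's surjectivity theorem from \cite{R}. Interiority type conditions under which a sum of two maximal monotone operators has a zero, or is surjective, can be found in \cite{B, ML, S, Z}, and a characterization of surjectivity in terms of Fenchel duality, for operators of type (D), in \cite{RM}. Bo\c t and Grad gave in \cite[Theorem 3]{BG} a closedness type condition that is necessary and sufficient for a given point to lie in the range of $S(p+\cdot)+T(\cdot)$, and derived from it the other results of their paper.

Their proof, the only one known to us, relies on three quoted results: a characterization of strong Fenchel duality derived from \cite{BW}, the formula $(f+g)^*=\cl(f^*\square g^*)$ from \cite[Theorem 7.6]{RB}, and the basic properties of the Fitzpatrick family. With their help the infimal convolution is compared, in both directions of the equivalence, with the conjugate of a sum of representative functions.

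In this note we show that the comparison is unnecessary. A solution of the inclusion supplies, by Young's inequality, a continuous affine minorant that touches the infimal convolution, and lower semicontinuity follows at once. For the converse, one evaluates a separating functional at one point from each of the two graphs, and these points are provided by the definition of maximality. The first two quoted results thus drop out, and what is needed of the third is proved in a few lines.

The tools themselves are known. The bilinear notation, the differentiation argument in Proposition 1 and the translation in Remark 1 follow Simons (cf. \cite[Example 3.3, Lemmas 3.7 and 3.13]{S}). Making a separating hyperplane nonvertical by adding an affine minorant is the classical device from the proof of the Fenchel--Moreau theorem.

\section{Preliminaries}

Let $X$ be a real reflexive Banach space with dual $X^*$, and equip $Z=X\times X^*$ with the norm topology. For $z=(x,x^*)$ and $w=(y,y^*)$ in $Z$ put
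$$c(z)=\langle x^*,x\rangle,\qquad [z,w]=\langle x^*,y\rangle+\langle y^*,x\rangle,\qquad \hat z=(x,-x^*).$$
The bilinear form $[\cdot,\cdot]$ is symmetric, and we use freely the identities
$$c(z\pm w)=c(z)\pm[z,w]+c(w),\quad [z,z]=2c(z),\quad c(\hat z)=-c(z),\quad [\hat z,\hat w]=-[z,w].$$
By reflexivity, the continuous linear functionals on $Z$ are exactly the maps $[z,\cdot]$ with $z\in Z$.

A function $f:Z\to\overline\R=\R\cup\{\pm\infty\}$ has the \textit{domain} $\dom f=\{z:f(z)<+\infty\}$, the \textit{epigraph} $\epi f=\{(z,r)\in Z\times\R:f(z)\leq r\}$ and the \textit{conjugate}
$$f^*(w)=\sup_{z\in Z}\big\{[z,w]-f(z)\big\},\quad w\in Z,$$
which is convex. The resulting bound $f^*(w)\geq[z,w]-f(z)$ is \textit{Young's inequality}. In \cite{BG} conjugates are defined on $X^*\times X$, so the two components of their argument appear there in the opposite order. We set $\hat f(z)=f(\hat z)$ and write $\hat f^*$ for the conjugate of $\hat f$. Replacing $z$ by $\hat z$ in the supremum gives
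\begin{equation}\label{hat}
\hat f^*(-b)=f^*(\hat b)\quad\forall b\in Z.
\end{equation}
The \textit{subdifferential} $\partial f(w)$ consists of the points $z$ with $f\geq f(w)+[z,\cdot-w]$ if $f(w)\in\R$, and is empty otherwise. The \textit{infimal convolution} of $f,g:Z\to\R\cup\{+\infty\}$ is $(f\square g)(w)=\inf_{b\in Z}\{f(w+b)+g(-b)\}$. It is convex when $f$ and $g$ are, and it is called \textit{exact} at $w$ if the infimum is attained, the value $+\infty$ being allowed.

The only result we take for granted in proving the main theorem is the \textit{separation theorem} (see \cite[Section 1.1]{ZZ}): \textit{if the closure of a convex subset $C$ of a real locally convex space does not contain the origin, then some continuous linear functional is at least $1$ on $C$.}

An operator $M:X\rightrightarrows X^*$, with \textit{graph} $G(M)=\{(x,x^*):x^*\in Mx\}$ and \textit{range} $R(M)=\bigcup_{x\in X}Mx$, is \textit{monotone} if $c(a-b)\geq0$ for all $a,b\in G(M)$. It is \textit{maximal monotone} if, in addition, no point can be added to $G(M)$ without losing this property. In that case
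\begin{equation}\label{max}
\forall z\in Z\ \ \exists a\in G(M):\quad c(a-z)\leq0,\ \mbox{ with strict inequality if } z\notin G(M).
\end{equation}
Indeed, for $z\notin G(M)$ this is the definition of maximality, and for $z\in G(M)$ one takes $a=z$.

The \textit{Fitzpatrick family} $\F_M$ of a maximal monotone operator $M$ consists of its \textit{representative functions}, that is, of the convex lower semicontinuous functions $f:Z\to\R\cup\{+\infty\}$ with $f\geq c$ on $Z$ and $f=c$ on $G(M)$. By \eqref{max} and monotonicity, it contains the \textit{Fitzpatrick function}
$$\varphi_M(z)=\sup_{a\in G(M)}\big\{[z,a]-c(a)\big\}=c(z)-\inf_{a\in G(M)}c(a-z).$$
We need one known property of this family (cf. \cite{F, BS, S}).

\medskip
\textbf{Proposition 1.} \textit{Let $M$ be maximal monotone, $f\in\F_M$ and $z\in Z$. Then $f^*(z)\geq c(z)$, with equality if and only if $z\in G(M)$.}

\medskip
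\textbf{Proof.} For $a\in G(M)$ we have $f^*(z)\geq[z,a]-c(a)=c(z)-c(a-z)$. Hence \eqref{max} gives $f^*(z)\geq c(z)$, strictly if $z\notin G(M)$. If $z\in G(M)$, then for $w\in\dom f$ and $t\in(0,1)$
$$c(z)+t[z,w-z]+t^2c(w-z)=c\big(z+t(w-z)\big)\leq f\big(z+t(w-z)\big)\leq(1-t)c(z)+tf(w).$$
Subtracting $c(z)$, dividing by $t$ and letting $t\downarrow0$, we get $[z,w]-f(w)\leq c(z)$. Thus $f^*(z)\leq c(z)$.\hfill$\Box$

\section{The range of the sum of two maximal monotone operators}

From now on $S,T:X\rightrightarrows X^*$ are maximal monotone and $q=(p,p^*)\in Z$. To $f_S\in\F_S$ and $f_T\in\F_T$ we attach the convex function $h_q=f_S^*\square\big(\hat f_T^*+[q,\cdot]\big)$. By \eqref{hat},
\begin{equation}\label{h}
h_q(w)=\inf_{b\in Z}\big\{f_S^*(w+b)+f_T^*(\hat b)-[q,b]\big\}\quad\forall w\in Z.
\end{equation}
The condition of Bo\c t and Grad on the pair $(f_S,f_T)$ reads
\begin{center}
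$(C_q)$\quad\begin{tabular}{|l}
$\dom f_S\cap(\dom\hat f_T+q)\neq\emptyset$, and\\
$h_q$ is lower semicontinuous at $q$ and exact at $q$.
\end{tabular}
\end{center}
Before stating their theorem we note that $q$ can be moved to the origin.

\medskip
\textit{Remark 1.} The operator $S'=S(p+\cdot)-p^*$ has the graph $G(S)-q$, so it is maximal monotone, and $p^*\in R(S(p+\cdot)+T(\cdot))$ means $0\in R(S'+T)$. Put $f_{S'}=f_S(q+\cdot)-[q,\cdot]-c(q)$. Since $f_{S'}-c=(f_S-c)(q+\cdot)$, the map $f_S\mapsto f_{S'}$ is a bijection from $\F_S$ onto $\F_{S'}$. Moreover, $\dom f_{S'}=\dom f_S-q$, and a change of variable gives $f_{S'}^*=f_S^*(q+\cdot)-[q,\cdot]-c(q)$. If $h_0'$ is the function \eqref{h} formed with $f_{S'}$, $f_T$ and the origin, it follows that
$$h_q(q+w)=h_0'(w)+[q,w]+c(q)\quad\forall w\in Z,$$
and the two infima have the same minimizers $b$. So $(f_S,f_T)$ satisfies $(C_q)$ if and only if $(f_{S'},f_T)$ satisfies $(C_0)$.

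\medskip
\textbf{Theorem 2} (cf. \cite[Theorem 3]{BG})\textbf{.} {\itshape For every $q=(p,p^*)\in Z$, each of the following assertions implies the other two:
\begin{enumerate}
\item[$(i)$] $p^*\in R(S(p+\cdot)+T(\cdot))$;
\item[$(ii)$] $(C_q)$ holds for all $f_S\in\F_S$ and all $f_T\in\F_T$;
\item[$(iii)$] $(C_q)$ holds for some $f_S\in\F_S$ and some $f_T\in\F_T$.
\end{enumerate}}

\textbf{Proof.} The Fitzpatrick families are nonempty, so $(ii)$ implies $(iii)$. By Remark 1 we may assume $q=0$. Call $z\in Z$ a \textit{solution} if $z\in G(S)$ and $\hat z\in G(T)$; then $(i)$ says that a solution exists. Let $f_S\in\F_S$, $f_T\in\F_T$ and $h=h_0$. As $c(b)+c(\hat b)=0$, Proposition 1 gives for every $b\in Z$
\begin{equation}\label{zero}
f_S^*(b)+f_T^*(\hat b)\geq0,\ \mbox{ with equality if and only if $b$ is a solution}.
\end{equation}
Young's inequality, applied in \eqref{h} to $f_S$ at $z$ and to $f_T$ at $\hat z$, gives
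\begin{equation}\label{young}
h(w)\geq[z,w]-f_S(z)-f_T(\hat z)\quad\forall z,w\in Z.
\end{equation}
Finally, if $a\in G(S)$ and $\hat b\in G(T)$, then $h(a-b)\leq c(a)-c(b)$ by \eqref{h} and Proposition 1. For any $z\in Z$ this can be written as
$$h(a-b)-[z,a-b]\leq c(a-z)+c(\hat b-\hat z).$$
Choosing $a$ and $\hat b$ according to \eqref{max}, for $z$ and $\hat z$ respectively, we obtain
\begin{equation}\label{key}
\forall z\in Z\ \ \exists w\in Z:\quad h(w)\leq[z,w],\ \mbox{ with strict inequality if $z$ is not a solution}.
\end{equation}

``$(iii)\Rightarrow(i)$'' Let $(f_S,f_T)$ satisfy $(C_0)$. If $h(0)\leq0$, exactness and \eqref{zero} yield a solution. Suppose that $h(0)>0$. The domain condition provides a point $z_0$ for which $K=f_S(z_0)+f_T(\hat z_0)$ is finite, and by \eqref{young}
$$r-[z_0,w]\geq-K\quad\forall(w,r)\in\epi h.$$
Since $h$ is lower semicontinuous at $0$, the point $(0,0)$ is not in the closure of the convex set $\epi h$. Separating and rescaling, we find $z_1\in Z$ and $\lambda\in\R$ with
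$$\lambda r-[z_1,w]>K\quad\forall(w,r)\in\epi h.$$
Here $\lambda\geq0$, because $\epi h$ is nonempty by \eqref{key} and $r$ can be increased at will. Add the two inequalities and put $z=(z_0+z_1)/(1+\lambda)$. Then $r>[z,w]$ for all $(w,r)\in\epi h$, which contradicts \eqref{key}.

``$(i)\Rightarrow(ii)$'' Let $z$ be a solution and let the pair $(f_S,f_T)$ be arbitrary. Then $f_S(z)+f_T(\hat z)=c(z)+c(\hat z)=0$, so $z\in\dom f_S\cap\dom\hat f_T$. By \eqref{zero}, $h(0)=0$ and the infimum is attained at $b=z$. By \eqref{young}, $h\geq[z,\cdot]$, whence $\liminf_{w\to0}h(w)\geq0=h(0)$.\hfill$\Box$

\medskip
Letting $p^*$ vary, one obtains the surjectivity criterion \cite[Corollary 4]{BG}.

\medskip
\textbf{Corollary 3.} \textit{Let $p\in X$. The operator $S(p+\cdot)+T(\cdot)$ is surjective if and only if, for each $q\in\{p\}\times X^*$, condition $(C_q)$ holds for some, equivalently for every, pair $(f_S,f_T)\in\F_S\times\F_T$.}

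\medskip
\textit{Remark 2.} The choices $p=0$ and $q=0$ give the characterizations of $R(S+T)=X^*$ and of $0\in R(S+T)$ from \cite{BG}. The regularity conditions in \cite[Theorems 5, 8 and 10]{BG} strengthen $(C_q)$ by asking for lower semicontinuity at every point of $\{p\}\times X^*$, so these theorems follow as well.

\medskip
The strict inequality in \eqref{key}, not used so far, describes the set of all solutions. We write $G(-T)=\{z\in Z:\hat z\in G(T)\}$.

\medskip
\textbf{Corollary 4.} {\itshape For all $q=(p,p^*)\in Z$, $f_S\in\F_S$ and $f_T\in\F_T$,
$$\partial h_q(q)=G(S)\cap\big(G(-T)+q\big).$$
In particular, $p^*\in R(S(p+\cdot)+T(\cdot))$ if and only if $\partial h_q(q)\neq\emptyset$.}

\medskip
\textbf{Proof.} The translation in Remark 1 shifts both sides by $-q$, so let $q=0$. We saw in ``$(i)\Rightarrow(ii)$'' that every solution belongs to $\partial h(0)$. Conversely, if $z\in\partial h(0)$, then $h\geq h(0)+[z,\cdot]\geq[z,\cdot]$ by \eqref{zero}, and $z$ is a solution by \eqref{key}.\hfill$\Box$

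\section{Applications}

\subsection{When $T$ is the duality map}

The \textit{duality map} $J$, that is, the subdifferential of $\frac12\|\cdot\|^2$ on $X$, is maximal monotone. It is represented by $f_J(x,x^*)=\frac12\|x\|^2+\frac12\|x^*\|_*^2$, and $f_J^*=f_J$ (cf. \cite[Sections 4 and 5]{S}). As in \cite[Remark 4]{BG}, one recovers Rockafellar's surjectivity theorem, now without having to check exactness.

\medskip
\textbf{Corollary 5.} \textit{The operator $S(p+\cdot)+J(\cdot)$ is surjective for every $p\in X$.}

\medskip
\textbf{Proof.} By Remark 1 it is enough to show that $0\in R(S+J)$ for every maximal monotone $S$. Form $h=h_0$ with $\varphi_S$ and $f_J$, and fix $a\in G(S)$. Taking $b=a-w$ in \eqref{h} gives $h(w)\leq c(a)+f_J(a-w)$, while $h(0)\geq0$ by \eqref{zero}. A convex function that is finite at a point and bounded above near it has a subgradient there (see \cite[Sections 2.2 and 2.4]{ZZ}). Thus $\partial h(0)\neq\emptyset$ and Corollary 4 applies.\hfill$\Box$

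\subsection{When $X$ is a locally convex space}

Let now $X$ be any real separated locally convex space. Give $X^*$ a locally convex topology for which its dual is $X$, for instance the weak$^*$ topology, and give $Z$ the product topology. Conjugates and subdifferentials are still taken with respect to $[\cdot,\cdot]$. A nonreflexive Banach space is allowed here, but then the norm topology of $X^*$ is not.

\medskip
\textbf{Corollary 6.} \textit{Theorem 2 and Corollaries 3 and 4 hold in this setting. They also hold if lower semicontinuity is omitted from the definition of $\F_S$ and $\F_T$.}

\medskip
\textbf{Proof.} The only topological facts used in Sections 2 and 3 are that $Z$ is locally convex and that its continuous linear functionals are the maps $[z,\cdot]$. Both remain true. The lower semicontinuity of $f_S$ and $f_T$ was never used.\hfill$\Box$

\end{document}
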